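# Replica Symmetry and the Convergence of the WAIC Series in Bayesian Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The widely applicable information criterion (WAIC) is the lowest truncation of a series for the leave-one-out cross validation (LOOCV) error. We study when this series converges. We consider linear regression with Gaussian likelihood, predictors and noise at a fixed positive temperature, where the number of parameters $N$ is proportional to the number of observations $M$. The prior is any distribution on a ball of radius $O(\sqrt N)$. We prove that the posterior is replica symmetric, meaning that the overlap of two replicas concentrates, if and only if the series of all but a vanishing fraction of the observations converge. When the overlap does not concentrate, the radius of convergence of the full series collapses to zero, with exact order $1/\ln M$. For strongly convex penalties on the ball, such as the elastic net, the full series converges geometrically to the LOOCV error. For binary coefficients under the uniform prior, it converges at high temperature and diverges at low temperature, for every ratio $M/N$ and every positive noise level. These statements hold in probability as $M\to\infty$.

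## 1. Introduction

A statistical model is usually judged by how well it predicts data that it has not seen. Cross validation measures this ability by removing observations and refitting. Information criteria measure it by correcting the training error of a single fit. When the parameters are few, the two approaches agree [1, 2]. In Bayesian inference, the agreement comes from an expansion of the LOOCV error in the posterior cumulants of the pointwise log-likelihood. WAIC keeps the second cumulant, and the higher ones are negligible [2].

When the parameters are as numerous as the observations, no term of the expansion is negligible, and its convergence becomes an issue. Sakata [3] examined this issue with generalized approximate message passing (GAMP) and the replica method, and noticed a coincidence. For ridgeless regression and LASSO at zero temperature, the series breaks down exactly where the replica symmetric (RS) solution meets the de Almeida–Thouless (AT) instability [4].

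These two conditions seem unrelated. The series concerns the weight of one observation, whereas replica symmetry concerns the global geometry of the posterior. In this paper, we ask whether a general law connects them. We show that it does, for linear regression with Gaussian data at any fixed positive temperature and with any prior on a ball of radius $O(\sqrt N)$. The series converges for almost all observations exactly when the overlap concentrates. If the overlap fluctuates, complex zeros of the partition function, viewed as a function of the weight of one observation, come within distance of order $1/\ln M$ of the expansion point.

Sec. 2 reviews the series and earlier work, and sec. 3 gives the setting and the main theorem. The proof uses the cavity system (sec. 4) and the rotational invariance of the data (sec. 5). Sec. 6 treats specific priors on both sides of the dichotomy, and sec. 7 concludes.

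## 2. WAIC and its series expansion

Let $\boldsymbol y\in\mathbb R^M$ be the response and $\boldsymbol F\in\mathbb R^{M\times N}$ the predictor matrix, with rows $\mathbf f_\mu$. A coefficient vector $\boldsymbol x$ has residuals $r_\mu=y_\mu-\mathbf f_\mu\boldsymbol x/\sqrt N$. For a compactly supported prior $\phi_N$, the posterior at inverse temperature $\beta$ is

$$p_\beta(d\boldsymbol x)\propto\exp\Big(-\frac\beta2\sum_{\mu=1}^M r_\mu^2\Big)\phi_N(d\boldsymbol x).\tag{2.1}$$

The symbols $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to this distribution or to independent replicas drawn from it. The symbols $\mathbb P$ and $\mathbb E$ refer to the data.

### 2.1 From WAIC to the LOOCV error

**Definition 1 (Generating function).** For complex $\eta$ near the origin, we set

$$\Lambda_\mu(\eta)=\big\langle e^{-\eta\beta r_\mu^2/2}\big\rangle,\qquad \mathcal T_\mu=\frac1\beta\ln\Lambda_\mu,\qquad \mathcal T=\frac1M\sum_{\mu=1}^M\mathcal T_\mu .\tag{2.2}$$

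The same formulas apply to all real $\eta$. The Bayes training error is $-\mathcal T(1)$. The value $\eta=-1$ removes the $\mu$-th observation, so $\mathrm{err}_{\rm LOOCV}=\mathcal T(-1)$. The functional variance is $\mathcal T''(0)$ [2, 3].

**Definition 2 (WAIC series).** We call the Maclaurin series of $\mathcal T$ the *full series*, and that of $\mathcal T_\mu$ the *series of the $\mu$-th observation*. Expanding $\mathcal T(1)+\mathcal T(-1)$ gives the criteria

$$\mathrm{WAIC}_K=-\mathcal T(1)+2\sum_{j=1}^K\frac{\mathcal T^{(2j)}(0)}{(2j)!},\tag{2.3}$$

of which $\mathrm{WAIC}_1$ is the usual WAIC.

Each $\Lambda_\mu$ is entire. Let $R_\mu\in(0,\infty]$ be the smallest modulus of its zeros, and set

$$R=\min_\mu R_\mu,\qquad \pi(\rho)=\frac1M\#\{\mu:R_\mu\le\rho\}.$$

**Lemma 1.** *The series of the $\mu$-th observation has radius of convergence $R_\mu$, and the full series has radius $R$. If $R>1$, then $\mathrm{WAIC}_K\to\mathrm{err}_{\rm LOOCV}$ as $K\to\infty$. If $R<1$, then $\mathrm{WAIC}_K$ is unbounded in $K$.*

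*Proof.* The logarithm of an entire function is analytic in a disc exactly when the function has no zero there. Apply this to $\Lambda_\mu$, to $\prod_\mu\Lambda_\mu(\eta)$ and to $\prod_\mu\Lambda_\mu(\eta)\Lambda_\mu(-\eta)$. ∎

### 2.2 Earlier results

Watanabe [2] introduced the expansion and showed that its higher terms are negligible in fixed dimension. Its first truncations were tested numerically in [5]. For point estimators, expansions in the data weights have error bounds at each fixed order [6].

The closest work is [3]. It takes $\beta\to\infty$ and replaces $\mathcal T$ by its GAMP expression. For i.i.d. predictors, the resulting radius is $1+1/s_\theta$, where $s_\theta$ is the rescaled cavity variance. In its ridgeless and LASSO examples, the breakdown occurs where $s_\theta$ diverges. We study the exact function at finite $\beta$, so those two examples motivate our theorem but are not special cases of it.

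The description of phase transitions by complex zeros goes back to Yang and Lee [7]. Zeros of spin-glass partition functions were studied with physics methods in [8]. Zero-free regions in RS phases have since been proved for mean-field spin glasses and for models on random regular graphs [9, 10, 11]. In the opposite direction, absence of zeros implies decay of correlations for models on bounded-degree graphs [12]. Our complex variable is the weight of one observation, and we obtain both directions without any structural assumption on the prior.

We also use the known fact that concentration of overlaps makes cavity fields Gaussian [13, 14]. The replica computation behind Lemma 3 follows these works. We adapt it to complex weights and relative errors.

## 3. Our purpose and problem setting

Our contributions, under assumptions **A1**–**A3** below, are as follows.

- Concentration of the overlap is equivalent to convergence of the series of all but $o(M)$ observations (Theorem 1).
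- When the overlap does not concentrate, $R$ has exact order $1/\ln M$ (Theorem 1).
- The full series converges geometrically for strongly convex penalties, and for the uniform binary prior at high temperature (Theorem 2).
- The full series diverges at low temperature for the uniform prior on any finite alphabet with at least two letters that contains the true coefficients (Theorem 3).

### 3.1 Problem setting

**A1** $M,N\to\infty$ with $M/N\to\alpha\in(0,\infty)$, and $\beta\in(0,\infty)$ is fixed.

**A2** $\boldsymbol y=\boldsymbol F\boldsymbol x^{(0)}/\sqrt N+\sigma\boldsymbol\varepsilon$ with a fixed $\sigma>0$. The entries of $\boldsymbol F$ and $\boldsymbol\varepsilon$ are independent standard Gaussians.

**A3** The prior $\phi_N$ and the vector $\boldsymbol x^{(0)}$ are nonrandom. For a fixed $B$, both $\boldsymbol x^{(0)}$ and the support of $\phi_N$ lie in the ball $|\boldsymbol x|\le B\sqrt N$.

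The prior need not be separable, log-concave, continuous or related to $\boldsymbol x^{(0)}$. A penalty $h$ corresponds to $\phi_N\propto e^{-\beta h}$ on the ball. Constants $c,C>0$ may change from line to line and never depend on $M$.

**Definition 3 (Replica symmetry).** For two replicas, let $q^{(12)}=\boldsymbol x^1\cdot\boldsymbol x^2/N$ and $\Xi=\mathrm{Var}\,q^{(12)}$. The posterior is *replica symmetric* if $\Xi\to0$ in probability.

For a general prior, the symmetry might hold on some data sets and fail on others. We therefore compare quantities data set by data set.

**Definition 4.** For nonnegative random variables depending on $M$, we write $X\preceq Y$ if, for every $\delta>0$,

$$\lim_{t\downarrow0}\ \limsup_{M\to\infty}\ \mathbb P(X\ge\delta,\ Y\le t)=0 .$$

If $X\preceq Y$ and $Y\preceq X$, we say that $X$ and $Y$ *vanish together*.

The relation $\preceq$ is transitive. If $X\preceq Y$ and $Y\to0$ in probability, then $X\to0$ in probability.

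### 3.2 Main theorem

**Theorem 1.** *Under* **A1**–**A3**, *there are constants $c>0$ and $\rho_1>1$, depending only on $\alpha,\beta,\sigma,B$, with the following properties.*

1. *$\mathbb P(R\ge c/\ln M)\to1$.*
2. *For every fixed $\rho\in(0,\rho_1]$, the three variables $\Xi$, $\pi(\rho)$ and $1/(R\ln M)$ vanish together.*

In particular, the following are equivalent, with all limits in probability:

- the posterior is replica symmetric;
- the series of all but $o(M)$ observations converge at $\eta=\pm1$;
- for some fixed $\rho>0$, all but $o(M)$ of these series have radius larger than $\rho$;
- $R\ln M\to\infty$.

Thus there is no intermediate phase. If almost all the series converge on some fixed disc, however small, they converge on a disc of radius larger than one. On the event $\{\Xi\ge\delta\}$, both $R\ln M$ and its reciprocal are bounded in probability. Hence $\mathbb P(\Xi\ge\delta,\ R\ge\rho)\to0$ for all $\delta,\rho>0$.

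For the proof, we absorb the noise into the predictors:

$$\boldsymbol w=\Big(\sigma,\frac{\boldsymbol x^{(0)}-\boldsymbol x}{\sqrt N}\Big),\qquad \boldsymbol g_\mu=(\varepsilon_\mu,\mathbf f_\mu),\qquad r_\mu=\boldsymbol g_\mu\cdot\boldsymbol w .$$

The $\boldsymbol g_\mu$ are independent standard Gaussian vectors, and $|\boldsymbol w|\le b:=(\sigma^2+4B^2)^{1/2}$. Let $\boldsymbol G$ be the matrix with rows $\boldsymbol g_\mu$, and let $\boldsymbol u=\boldsymbol G\boldsymbol w/\sqrt M$ be the normalized residual vector.

An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+s$ with probability at least $1-e^{-s^2/2}$ [15]. Hence the event $\mathcal E=\{\|\boldsymbol G\|\le\kappa\sqrt M\}$, with $\kappa=2+\alpha^{-1/2}$, has probability tending to one. On $\mathcal E$ we have $|\boldsymbol u|\le\kappa b$. We use three measures of posterior fluctuation:

$$\ell=\|\mathrm{Cov}\,\boldsymbol w\|,\qquad \xi=\ell+\mathrm{Var}\,|\boldsymbol w|^2,\qquad V=\max_{\boldsymbol e\in\mathbb R^M,\ |\boldsymbol e|=1}\mathrm{Var}\big[(\boldsymbol e\cdot\boldsymbol u)^2\big].$$

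*Proof of Theorem 1.* With $\boldsymbol C=\mathrm{Cov}(\boldsymbol x/\sqrt N)$, we have $\Xi=\mathrm{Tr}\,\boldsymbol C^2+2\langle\boldsymbol x\rangle^\top\boldsymbol C\langle\boldsymbol x\rangle/N$. Therefore $\ell^2\le\Xi\le3B^2\ell$.

For bounded $X$ we have $\mathrm{Var}X^2\le4\|X\|_\infty^2\mathrm{Var}X$, so $V\le4\kappa^4b^2\ell$ on $\mathcal E$. Proposition 2 below gives $\xi\preceq V$. Thus $\Xi$, $\ell$, $\xi$ and $V$ vanish together.

Propositions 1, 3 and 4 give

$$V\preceq\pi(\rho)\le\pi(\rho_1)\preceq\xi,\qquad V\preceq\frac1{R\ln M}\preceq\ell ,$$

which proves part 2. Part 1 is contained in Proposition 4. ∎

The proof also shows that concentration of $q^{(12)}$ forces concentration of the self-overlap $|\boldsymbol x|^2/N$. We therefore need not include the latter in Definition 3.

## 4. Analysis of the cavity system

### 4.1 Removing observations

For fixed $j$, the subscript ${\rm c}$ denotes quantities under the posterior without the first $j$ observations. This cavity posterior is independent of $\boldsymbol g_1,\dots,\boldsymbol g_j$. The full posterior has density $W^{-1}e^{-\beta\sum_{\mu\le j}r_\mu^2/2}$ with respect to it, where $W\le1$ is the normalization.

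**Lemma 2.** *The variable $1/W$ is bounded in probability, and $\xi$ and $\xi_{\rm c}$ vanish together.*

*Proof.* Jensen's inequality gives $\mathbb E[-\ln W]\le j\beta b^2/2$. The density is at most $1/W$, so $\xi\le\xi_{\rm c}/W$.

Conversely, the inverse density is at most $e^{\beta L/2}$ on $\{\sum_{\mu\le j}r_\mu^2\le L\}$. Since $\boldsymbol w$ is bounded,

$$\xi_{\rm c}\le e^{\beta L/2}\xi+C\Big\langle\mathbb I\Big(\sum_{\mu\le j}r_\mu^2>L\Big)\Big\rangle_{\rm c}.$$

The last term has expectation at most $C/L$, and $L$ is arbitrary. ∎

### 4.2 Absence of zeros under replica symmetry

We take $j=1$ and set $Z(t)=\langle e^{-tr_1^2/2}\rangle_{\rm c}$, so that $\Lambda_1(\eta)=Z(\beta+\beta\eta)/Z(\beta)$.

Write $\langle\boldsymbol w\rangle_{\rm c}=m\boldsymbol n$ with $|\boldsymbol n|=1$ and $m\ge\sigma$. Let $\boldsymbol w_\perp$ be the component of $\boldsymbol w$ orthogonal to $\boldsymbol n$, and put $v=\langle|\boldsymbol w_\perp|^2\rangle_{\rm c}$. The variable $\zeta=\boldsymbol g_1\cdot\boldsymbol n$ is standard Gaussian and independent of the cavity posterior. If the cavity law of $r_1$ were $\mathcal N(\zeta m,v)$, then $Z$ would equal

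$$Z_0(t)=(1+tv)^{-1/2}\exp\Big(-\frac{t\zeta^2m^2}{2(1+tv)}\Big).\tag{4.1}$$

This function has no zeros. Its singularity is at $|\eta|=1+1/(\beta v)$, which is the radius found in [3] with $s_\theta=\beta v$.

For $2k$ cavity replicas, we define the *deviations*

$$\boldsymbol n\cdot\boldsymbol w^a-m,\qquad \boldsymbol w^a_\perp\cdot\boldsymbol w^{a'}_\perp-v\delta_{aa'}\qquad(1\le a\le a'\le2k),$$

and let $\Delta$ be their largest absolute value. Their variances are bounded by $C\xi_{\rm c}$ and their means are zero. For the off-diagonal ones, this follows from $\langle\boldsymbol w_\perp\rangle_{\rm c}=0$ and $\mathrm{Tr}(\mathrm{Cov}_{\rm c}\boldsymbol w_\perp)^2\le b^2\ell_{\rm c}$. Thus

$$\langle\Delta^2\rangle_{\rm c}\le C\xi_{\rm c}.\tag{4.2}$$

**Lemma 3.** *Fix $k\ge1$ and put $\rho_k=1+1/(16k\beta b^2)$. Let $\mathcal B_k$ be the event that $|Z(t)/Z_0(t)-1|\ge1/2$ somewhere in the disc $|t-\beta|\le\beta\rho_k$. There is $C$ such that, for every $L\ge1$, on $\{|\zeta|\le L\}$,*

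$$\mathbb P(\mathcal B_k\mid\text{cavity data},\zeta)\le CL^{2k}\langle\Delta^k\rangle_{\rm c}+e^{CL^2}\Big\langle\mathbb I\Big(\Delta>\frac1{CL^2}\Big)\Big\rangle_{\rm c}.\tag{4.3}$$

*Proof.* Let $\epsilon=1/(16kb^2)$, and let $\Omega$ be the disc $|t-\beta|\le\beta+2\epsilon$. On $\Omega$ we have $\mathrm{Re}\,t\ge-2\epsilon$ and $\mathrm{Re}(1+tv)\ge1/2$.

Fix $t\in\Omega$. Put $t_a=t$ for $a\le k$ and $t_a=\bar t$ for $a>k$. Let $\mathbb E_\perp$ average over the component of $\boldsymbol g_1$ orthogonal to $\boldsymbol n$. Then

$$\mathbb E_\perp\Big|\frac{Z(t)}{Z_0(t)}-1\Big|^{2k}=\langle H\rangle_{\rm c},\qquad H=\mathbb E_\perp\prod_{a=1}^{2k}\Big(\frac{e^{-t_a(r_1^a)^2/2}}{Z_0(t_a)}-1\Big).$$

We have $|e^{-t_ar^2/2}|\le e^{\epsilon r^2}$ and $|Z_0|^{-1}\le e^{CL^2}$. Hölder's inequality and the choice of $\epsilon$ therefore give $|H|\le e^{CL^2}$ for all replicas.

Expand the product as $H=\sum_I(-1)^{|I|}H_I$, where $I$ runs over subsets of the replicas. Gaussian integration gives

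$$H_I=\frac{\det(\boldsymbol 1+\boldsymbol T\boldsymbol Q)^{-1/2}\exp\big(-\tfrac12\zeta^2\,\boldsymbol m^\top(\boldsymbol 1+\boldsymbol T\boldsymbol Q)^{-1}\boldsymbol T\boldsymbol m\big)}{\prod_{a\in I}Z_0(t_a)}.$$

Here $\boldsymbol T=\mathrm{diag}(t_a)$, $m_a=\boldsymbol n\cdot\boldsymbol w^a$ and $Q_{aa'}=\boldsymbol w_\perp^a\cdot\boldsymbol w_\perp^{a'}$, with indices in $I$.

Regard the deviations as independent complex variables. The function $\ln H_I$ is analytic in a polydisc of fixed radius, is bounded there by $CL^2$, and vanishes at the origin. By the Schwarz lemma, $|H|\le C$ on the polydisc of radius $1/(CL^2)$.

If all deviations involving replica $a$ vanish, then $H_{I\cup\{a\}}=H_I$ for $I\not\ni a$, and so $H=0$. Every monomial in the Taylor series of $H$ therefore involves all $2k$ replicas. One deviation involves at most two replicas, so every monomial has degree at least $k$. The Schwarz lemma now gives $|H|\le C(L^2\Delta)^k$ on the smaller polydisc.

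Thus $|\langle H\rangle_{\rm c}|$ is bounded by the right side of (4.3), uniformly in $t\in\Omega$. On $\mathcal B_k$, the submean value inequality on a disc of radius $\epsilon$ shows that the area integral of $|Z/Z_0-1|^{2k}$ over $\Omega$ is at least a positive constant. Markov's inequality completes the proof. ∎

**Proposition 1.** $\pi(\rho_1)\preceq\xi$.

*Proof.* If $R_1\le\rho_1$, then $\mathcal B_1$ occurs. By (4.2) and (4.3), for every fixed $L$,

$$\mathbb P(R_1\le\rho_1,\ \xi_{\rm c}\le t)\le\mathbb P(|\zeta|>L)+C_L\sqrt t\qquad(t\le1).$$

Hence $\mathbb I(R_1\le\rho_1)\preceq\xi_{\rm c}\preceq\xi$. Exchangeability of the observations gives $\mathbb E[\pi(\rho_1);\,\xi\le t]=\mathbb P(R_1\le\rho_1,\ \xi\le t)$, and Markov's inequality applies. ∎

### 4.3 From the overlap to the squared residuals

The series depends on $\boldsymbol x$ only through squared residuals. A fluctuation of the posterior could escape it in two ways. It could lie in the kernel of $\boldsymbol F$, or it could merely reverse the sign of the residual vector. The next proposition excludes both, and this is where $\sigma>0$ is essential.

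**Proposition 2.** $\xi\preceq V$.

*Proof.* We pass through the quantity $U=\mathrm{Cov}(r_1r_2,\,r_3r_4)$.

*Step 1: $|U|\preceq V$.* Let $\boldsymbol Y=\boldsymbol u\otimes\boldsymbol u$ and $\boldsymbol K=\mathrm{Cov}\,\boldsymbol Y$. For a fixed replica $\boldsymbol u'$,

$$\boldsymbol Y'^\top\boldsymbol K\boldsymbol Y'=\mathrm{Var}\big[(\boldsymbol u'\cdot\boldsymbol u)^2\big]\le|\boldsymbol u'|^4V .$$

Hence, on $\mathcal E$,

$$\frac1{M^4}\sum_{\mu,\nu,\mu',\nu'}\mathrm{Cov}(r_\mu r_\nu,r_{\mu'}r_{\nu'})^2=\mathrm{Tr}\,\boldsymbol K^2\le\langle\boldsymbol Y^\top\boldsymbol K\boldsymbol Y\rangle\le(\kappa b)^4V .$$

Exchangeability now gives $\mathbb E[U^2;\,\mathcal E,\,V\le t]\le Ct$, which proves this step.

*Step 2: a lower bound in mean square.* Remove four observations, and condition on the remaining data. With primes denoting a second replica, set

$$D=W^2U=\frac12\Big\langle(r_1r_2-r_1'r_2')(r_3r_4-r_3'r_4')\,e^{-\beta\sum_{\mu\le4}(r_\mu^2+r_\mu'^2)/2}\Big\rangle_{\rm c}.$$

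This is a function of $\boldsymbol g=(\boldsymbol g_1,\dots,\boldsymbol g_4)$. It satisfies $|D|\le|U|$ and $|D|\le C$.

Let $\boldsymbol e_0\in\mathbb R^{N+1}$ be the noise direction, so that $\boldsymbol e_0\cdot\boldsymbol w=\sigma$, and let $\boldsymbol e$ be any unit vector. The test function

$$\Psi=(\boldsymbol e_0\cdot\boldsymbol g_1)(\boldsymbol e\cdot\boldsymbol g_2)(\boldsymbol e_0\cdot\boldsymbol g_3)(\boldsymbol e\cdot\boldsymbol g_4)$$

has $\mathbb E\Psi^2=1$. The pairs $(\boldsymbol g_1,\boldsymbol g_2)$ and $(\boldsymbol g_3,\boldsymbol g_4)$ contribute the same factor $J_{\boldsymbol e}(\boldsymbol w,\boldsymbol w')$ to $\mathbb E[D\Psi]$. Therefore

$$\tfrac12\langle J_{\boldsymbol e}^2\rangle_{\rm c}=\mathbb E[D\Psi]\le(\mathbb ED^2)^{1/2}.$$

In Appendix A we compute $J_{\boldsymbol e}$ and show that

$$\big||\boldsymbol w|^2-|\boldsymbol w'|^2\big|\le C|J_{\boldsymbol e_0}|,\qquad |\boldsymbol e\cdot(\boldsymbol w-\boldsymbol w')|\le C(|J_{\boldsymbol e}|+|J_{\boldsymbol e_0}|).\tag{4.4}$$

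Squaring, averaging and maximizing over $\boldsymbol e$ gives $\xi_{\rm c}\le C(\mathbb ED^2)^{1/2}$. Since $D$ is bounded, $\xi_{\rm c}\ge\delta$ implies

$$\mathbb P(|D|\ge\delta_1)\ge\delta_1\tag{4.5}$$

for some $\delta_1>0$ that depends on $\delta$ but not on the cavity posterior.

*Step 3: $D$ is rarely small.* We keep the same conditioning. Let $\tilde{\boldsymbol g}$ be an independent copy of $\boldsymbol g$, and consider the entire $2\pi$-periodic function

$$\psi(z)=D(\boldsymbol g\cos z+\tilde{\boldsymbol g}\sin z).$$

Each residual in $\psi$ has the form $r\cos z+\tilde r\sin z$, where $r$ and $\tilde r$ are centered Gaussians of variance at most $b^2$. On the strip $|\mathrm{Im}\,z|\le z_0$, its Gaussian factor has modulus at most $\exp(\beta(r^2+\tilde r^2)\sinh^2z_0/2)$. For a small constant $z_0$, Hölder's inequality therefore gives $\mathbb E\sup_{|\mathrm{Im}z|\le z_0}|\psi|\le C$.

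Consider all $2\pi$-periodic analytic functions on the open strip that are bounded by $L$ and reach modulus $\delta_1$ on the real axis. This family is compact by Montel's theorem, and it does not contain the zero function. Hence the proportion of a period on which a member has modulus at most $t$ is bounded by some $\omega_L(t)$, with $\omega_L(t)\to0$ as $t\downarrow0$.

For real $z$, the values $\psi(z)$ and $\psi(z+\pi/2)$ are independent copies of $D$. Averaging over $z$ the probability that $|\psi(z)|\le t$ and $|\psi(z+\pi/2)|\ge\delta_1$, we obtain

$$\mathbb P(|D|\le t)\,\mathbb P(|D|\ge\delta_1)\le C/L+\omega_L(t).$$

With (4.5), this shows that $\mathbb P(|D|\le t)\to0$ as $t\downarrow0$, uniformly over cavity posteriors with $\xi_{\rm c}\ge\delta$. Altogether, $\xi\preceq\xi_{\rm c}\preceq|D|\le|U|\preceq V$. ∎

## 5. Zeros near the expansion point

### 5.1 Rotation of the observations

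Let $\boldsymbol O$ be an independent Haar orthogonal $M\times M$ matrix with rows $\boldsymbol o_\mu$. The matrix $\boldsymbol O\boldsymbol G$ has the same law as $\boldsymbol G$. It also gives the same posterior, the same $\ell$ and $V$, and the same event $\mathcal E$. We may therefore fix $\boldsymbol G\in\mathcal E$ and take

$$r_\mu=\sqrt M\,\boldsymbol o_\mu\cdot\boldsymbol u .$$

The probabilities in the proofs of this section refer to $\boldsymbol O$, and the estimates are uniform in $\boldsymbol G$.

For $\boldsymbol o$ uniform on the unit sphere of $\mathbb R^n$, the even moments of $\sqrt n\,\boldsymbol o\cdot\boldsymbol a$ are at most those of $\mathcal N(0,|\boldsymbol a|^2)$. With $c_1=1/(8\kappa^2b^2)$, this gives

$$\mathbb E\langle e^{c_1r_\mu^2}\rangle\le2.\tag{5.1}$$

### 5.2 Zeros created by fluctuations

We use a classical consequence of Hadamard's factorization theorem, in a form that is stable under perturbation.

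**Lemma 4.** *For $\delta,A>0$ there are $L,\epsilon>0$ with the following property. Let $Y$ be a random variable in $[0,A]$ with variance at least $\delta$. Then every entire function within $\epsilon$ of $\langle e^{-zY}\rangle$ on the disc $|z|\le L$ has a zero in that disc.*

*Proof.* Otherwise, take counterexamples with $L=n$ and $\epsilon=1/n$. Along a subsequence, the variables converge in law to a bounded $Y$ with variance at least $\delta$. By Hurwitz's theorem, $\langle e^{-zY}\rangle$ has no zeros. It is entire of exponential type, so it equals $e^{-za}$ for a constant $a$. Then $Y$ is constant, a contradiction. ∎

**Proposition 3.** *We have $V\preceq1/(R\ln M)$, and $V\preceq\pi(\rho)$ for every $\rho>0$.*

*Proof.* Suppose that $V\ge\delta$. Let $\boldsymbol e$ attain the maximum defining $V$, and put $X=\boldsymbol e\cdot\boldsymbol u$. We decompose

$$r_\mu=a_\mu X+\tau_\mu,\qquad a_\mu=\sqrt M\,\boldsymbol o_\mu\cdot\boldsymbol e,\qquad \tau_\mu=\sqrt M\,\boldsymbol o_\mu\cdot(\boldsymbol u-X\boldsymbol e).$$

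The vector $\boldsymbol a=(a_\mu)$ is uniform on the sphere of radius $\sqrt M$. Given $\boldsymbol a$, the component of $\boldsymbol o_\mu$ orthogonal to $\boldsymbol e$ is uniform on a sphere of radius at most one. Hence $\mathbb E[\langle e^{c_1\tau_\mu^2}\rangle\mid\boldsymbol a]\le2$, as in (5.1).

Take $L$ and $\epsilon$ from Lemma 4 for $Y=X^2\in[0,\kappa^2b^2]$. We compare $\langle e^{-zX^2}\rangle$ with

$$\Lambda_\mu\Big(\frac{2z}{\beta a_\mu^2}\Big)=\big\langle e^{-z(X+\tau_\mu/a_\mu)^2}\big\rangle .$$

For $|z|\le L$ and real $s$, the mean value inequality gives $|e^{-z(X+s)^2}-e^{-zX^2}|\le C|s|e^{3Ls^2}$. When $|a_\mu|$ exceeds a constant $A_0$, the supremum of the difference over $|z|\le L$ thus has conditional expectation at most $C/|a_\mu|$. By Lemma 4 and Markov's inequality,

$$\mathbb P\Big(R_\mu>\frac{2L}{\beta a_\mu^2}\ \Big|\ \boldsymbol a\Big)\le\frac C{|a_\mu|}\qquad\text{if }|a_\mu|\ge A_0 .\tag{5.2}$$

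Represent $\boldsymbol a$ as a normalized Gaussian vector. With probability tending to one, $\max_\mu a_\mu^2\ge\ln M$. Applying (5.2) to the maximizing index gives $R\ln M\le2L/\beta$ with probability tending to one. This proves the first claim.

For the second claim, take $A\ge A_0$ with $2L/(\beta A^2)\le\rho$. The fraction of indices with $|a_\mu|\ge A$ tends to $p_A=\mathbb P(|\mathcal N(0,1)|\ge A)>0$. By (5.2) and Markov's inequality, at least half of these indices have $R_\mu\le\rho$, except with probability $C/A$. Hence

$$\mathbb P\big(\pi(\rho)<p_A/3\big)\le C/A+o(1).$$

Since $A$ can be arbitrarily large, the claim follows. ∎

The zeros nearest the origin are thus produced by rare observations that are strongly aligned with the fluctuating direction. This resembles the mechanism of a Griffiths singularity [16].

### 5.3 The matching lower bound

**Proposition 4.** *We have $\mathbb P(R\ge c/\ln M)\to1$ for some $c>0$, and $1/(R\ln M)\preceq\ell$.*

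*Proof.* Set $X_\mu=r_\mu/\sqrt{\ln M}$ and $z=\eta\beta\ln M/2$, so that $\Lambda_\mu(\eta)=\langle e^{-zX_\mu^2}\rangle$.

By (5.1), with probability at least $1-2/M$ we have $\langle e^{c_1r_\mu^2}\rangle\le M^2$ for all $\mu$. Jensen's inequality then gives

$$\langle e^{sX_\mu^2}\rangle\le e^{2s/c_1}\qquad(0\le s\le c_1\ln M).\tag{5.3}$$

Hence $|\Lambda_\mu-1|\le e^{2|z|/c_1}-1<1$ for $|z|<(c_1\ln2)/2$. This proves the first claim.

For the second claim, note that $\mathrm{Var}\,r_\mu=M\boldsymbol o_\mu^\top\boldsymbol K\boldsymbol o_\mu$, where now $\boldsymbol K=\mathrm{Cov}\,\boldsymbol u$. We have $\mathrm{Tr}\,\boldsymbol K\le\kappa^2b^2$ and $\|\boldsymbol K\|\le\kappa^2\ell$. For a standard Gaussian vector $\boldsymbol\gamma$, the Chernoff bound gives

$$\mathbb P\big(\boldsymbol\gamma^\top\boldsymbol K\boldsymbol\gamma>2\,\mathrm{Tr}\,\boldsymbol K+8\|\boldsymbol K\|\ln M\big)\le M^{-2}.$$

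Represent $\boldsymbol o_\mu$ as $\boldsymbol\gamma/|\boldsymbol\gamma|$ and take a union bound. With probability tending to one, $\mathrm{Var}X_\mu\le C(\ell+1/\ln M)$ for all $\mu$.

Fix $L$. The mean value inequality, the Cauchy–Schwarz inequality and (5.3) give, for $|z|\le L$ and large $M$,

$$\big|\langle e^{-zX_\mu^2}\rangle-e^{-z\langle X_\mu\rangle^2}\big|\le C_L(\ell+1/\ln M)^{1/2},\qquad \big|e^{-z\langle X_\mu\rangle^2}\big|\ge e^{-2L/c_1}.$$

If $\ell$ is below a constant depending on $L$ and $M$ is large, no $\Lambda_\mu$ vanishes for $|z|\le L$. Then $R\ln M\ge2L/\beta$. Since $L$ is arbitrary, the claim follows. ∎

## 6. Specific priors

### 6.1 Convex penalties and high temperature

In the RS case, Theorem 1 allows $o(M)$ exceptional observations. They disappear when the overlaps concentrate fast enough.

**Theorem 2.** *Assume* **A1**–**A3** *and one of the following conditions.*

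*(a) $\phi_N(d\boldsymbol x)\propto e^{-\beta h(\boldsymbol x)}d\boldsymbol x$ on the ball, where $h(\boldsymbol x)-\lambda_2|\boldsymbol x|^2/2$ is convex for a fixed $\lambda_2>0$.*

*(b) $\phi_N$ is uniform on $\{-1,1\}^N$, and $\beta(1+\sqrt\alpha)^2<1$.*

*Let $\rho_3>1$ be as in Lemma 3. With probability $1-O(M^{-1/2}\ln^3M)$, we have $R>\rho_3$ and*

$$|\mathrm{WAIC}_K-\mathrm{err}_{\rm LOOCV}|\le A\,\rho_3^{-2K}\qquad\text{for all }K\ge1,$$

*where $A$ is a nonnegative random variable with $\mathbb EA\le C$.*

*Proof.* We first show that $|\boldsymbol w|^2$ and every $\boldsymbol e\cdot\boldsymbol w$ with $|\boldsymbol e|=1$ are concentrated under the cavity posterior. Precisely, each deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2}$.

In case (a), the cavity posterior is $\beta\lambda_2$-strongly log-concave in $\boldsymbol x$. Under such a measure, every 1-Lipschitz function is sub-Gaussian with variance proxy $1/(\beta\lambda_2)$ [17]. Our functions are $C/\sqrt N$-Lipschitz in $\boldsymbol x$ on the ball, so the claim follows.

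In case (b), let $\boldsymbol S=\beta\boldsymbol F_{\rm c}^\top\boldsymbol F_{\rm c}/N$, where $\boldsymbol F_{\rm c}$ omits the first row. Outside an event of exponentially small probability, $\|\boldsymbol S\|\le1-c$. The cavity posterior is an Ising measure proportional to $\exp(\boldsymbol x^\top\boldsymbol J\boldsymbol x/2+\boldsymbol h\cdot\boldsymbol x)$, where $\boldsymbol J=\|\boldsymbol S\|\boldsymbol 1-\boldsymbol S$ is positive semidefinite with $\|\boldsymbol J\|\le1-c$.

For such measures, the Poincaré inequality of [18] gives $\|\mathrm{Cov}\,\boldsymbol x\|\le(1-\|\boldsymbol J\|)^{-1}$ for every $\boldsymbol h$. Integrating this bound twice in $\boldsymbol h$ shows that linear functions are sub-Gaussian. The claim follows because $|\boldsymbol w|^2$ is affine in $\boldsymbol x$ on the cube.

In both cases, we obtain $\langle\mathbb I(\Delta>s)\rangle_{\rm c}\le Ce^{-cNs^2}$. For the off-diagonal deviations we condition on one replica, and for the diagonal ones we use $|\boldsymbol w_\perp|^2=|\boldsymbol w|^2-(\boldsymbol n\cdot\boldsymbol w)^2$. Lemma 3 with $k=3$ and $L^2=4\ln M$ now gives

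$$\mathbb P(\mathcal B_3)=O(M^{-3/2}\ln^3M).$$

We take a union bound over the observations. Outside the resulting event, $R>\rho_3$. Moreover, (4.1) gives $|\mathcal T_\mu(\eta)|\le C(1+\zeta_\mu^2)$ for $|\eta|\le\rho_3$, where $\zeta_\mu$ is the variable $\zeta$ of the $\mu$-th observation. Cauchy's estimate for the coefficients in (2.3) proves the theorem with $A=CM^{-1}\sum_\mu(1+\zeta_\mu^2)$. ∎

### 6.2 Finite alphabets at low temperature

Binary coefficients describe CDMA detection, where replica calculations predict symmetry breaking at low temperature [19]. To show that the divergent case of Theorem 1 occurs, we give a direct argument for any finite alphabet.

The idea is that, under replica symmetry, overfitting is controlled by the fluctuation $\beta v$. On a finite alphabet at low temperature this fluctuation must be small, while the overfitting is not.

**Theorem 3.** *Let $\mathcal A\subset\mathbb R$ be finite with at least two elements. Assume* **A1**–**A3**, *with $\phi_N$ uniform on $\mathcal A^N$ and $\boldsymbol x^{(0)}\in\mathcal A^N$. There is $\beta_0=\beta_0(\mathcal A,\alpha,\sigma)$ such that, for every $\beta\ge\beta_0$,*

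$$\lim_{t\downarrow0}\limsup_{M\to\infty}\mathbb P(\Xi\le t)=0 .$$

*Consequently, $R\ln M$ and its reciprocal are bounded in probability. With probability tending to one, $\mathrm{WAIC}_K$ is unbounded in $K$.*

*Proof.* Set

$$E=\frac1M\sum_\mu\langle r_\mu^2\rangle,\qquad S=\frac1M\sum_\mu\mathrm{Var}\,r_\mu=\tfrac12\langle|\boldsymbol u^1-\boldsymbol u^2|^2\rangle,\qquad \bar v=\tfrac12\langle|\boldsymbol w^1-\boldsymbol w^2|^2\rangle .$$

Appendix B shows that the following hold with probability tending to one. The positive constants $c_0,C_0,k_0,s_\epsilon$ do not depend on $\beta$.

- **B1** $E\le\sigma^2-c_0+C_0/\beta$.
- **B2** $|\boldsymbol u^1-\boldsymbol u^2|^2\ge k_0|\boldsymbol w^1-\boldsymbol w^2|^2$ for all pairs in $\mathcal A^N$.
- **B3** For each fixed $\epsilon\in(0,1)$, the constant $k_0$ can be replaced by $1-\epsilon$ for pairs with $|\boldsymbol w^1-\boldsymbol w^2|^2\le s_\epsilon$.

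Choose $\epsilon$ with $(1-\epsilon)^2\sigma^2>\sigma^2-c_0/2$, and then choose $\beta_0>\max\{2C_0/c_0,\ 2/(k_0s_\epsilon)\}$.

We need two facts about the cavity system of sec. 4.2. First, $\frac12|\boldsymbol w^1-\boldsymbol w^2|^2=v+O(\Delta)$. By (4.2) and Lemma 2,

$$\big\langle\big|\tfrac12|\boldsymbol w^1-\boldsymbol w^2|^2-v\big|\big\rangle\preceq\xi_{\rm c}.\tag{6.1}$$

Second, let $\psi$ be bounded and continuous, and let $\bar\psi$ be its mean under $\mathcal N(\zeta m,v)$. Then

$$|\langle\psi(r_1)\rangle_{\rm c}-\bar\psi|\preceq\xi_{\rm c}.\tag{6.2}$$

Indeed, $\mathbb E_\perp$ of the square of the left side is the cavity average of $\mathbb E_\perp[(\psi(r_1^1)-\bar\psi)(\psi(r_1^2)-\bar\psi)]$. This is a bounded function of $\zeta,m,v$ and the deviations. It is uniformly continuous for bounded $\zeta$ and vanishes at $\Delta=0$, so (4.2) applies.

Suppose that the first assertion of the theorem fails. Since $\Xi$ and $\xi$ vanish together, there is a subsequence along which

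$$\big(\xi,\ \xi_{\rm c},\ m,\ v,\ \bar v,\ \zeta,\ E,\ S,\ \langle r_1\rangle,\ \langle r_1^2\rangle\big)$$

converges in law, and the limit gives positive probability to $\mathcal S=\{\xi=0\}$. We use the same symbols for the limit.

By Lemma 2, $\mathcal S=\{\xi_{\rm c}=0\}$ almost surely, so $\mathcal S$ is independent of $\zeta$. Apply (6.1), and apply (6.2) with $\psi(r)=r^ie^{-\beta r^2/2}$ for $i=0,1,2$. On $\mathcal S$, we obtain

$$\bar v=v,\qquad \langle r_1\rangle=\frac{\zeta m}{1+\beta v},\qquad \mathrm{Var}\,r_1=\frac v{1+\beta v}.\tag{6.3}$$

At finite $M$, exchangeability shows that $S$ and $\mathrm{Var}\,r_1$ have the same conditional mean given $(\xi,\bar v)$. The same holds for $E$ and $\langle r_1^2\rangle$. The likelihood decreases in $r_1^2$, so $\mathbb E\langle r_1^4\rangle\le\mathbb E\langle r_1^4\rangle_{\rm c}\le3b^4$. By uniform integrability, these identities pass to the limit. In particular,

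$$\mathbb E[S\mid\xi,\bar v]=\frac v{1+\beta v}\qquad\text{on }\mathcal S.\tag{6.4}$$

On $\mathcal S$, **B2** gives $S\ge k_0v$. With (6.4), this yields $v\le1/(k_0\beta)$, so $2v<s_\epsilon$. Then **B3** and (6.1) improve the bound to $S\ge(1-\epsilon)v$. Using (6.4) again gives $1/(1+\beta v)\ge1-\epsilon$ on $\mathcal S$, which is also true when $v=0$.

Finally, (6.3) and $m\ge\sigma$ give

$$\mathbb E[E;\mathcal S]=\mathbb E[\langle r_1^2\rangle;\mathcal S]\ge(1-\epsilon)^2\sigma^2\,\mathbb E[\zeta^2;\mathcal S]=(1-\epsilon)^2\sigma^2\,\mathbb P(\mathcal S).$$

This contradicts **B1**. The remaining assertions follow from Theorem 1 and Lemma 1. ∎

For $\mathcal A=\{-1,1\}$, Theorems 2 and 3 apply to the same data and the same prior. Lowering the assumed noise variance $1/\beta$ takes the series from geometric convergence to a radius of order $1/\ln M$.

## 7. Summary and Conclusion

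We studied the series that leads from WAIC to the LOOCV error in linear regression with Gaussian data and a prior on a ball, at fixed positive temperature. The overlap concentrates exactly when the series of almost all observations converge. When the overlap fluctuates, the full series has a radius of order $1/\ln M$, and adding further functional cumulants to WAIC eventually makes it arbitrarily inaccurate.

The connection noticed in [3] therefore has a general counterpart, although the mechanism differs. The Gaussian cavity expression (4.1) always has a radius larger than one at finite variance. The divergence comes from zeros that this expression does not contain. The relevant condition is the failure of overlap concentration itself, and our proof does not refer to the local AT criterion.

Three limitations remain.

- Under replica symmetry alone, we allow $o(M)$ exceptional observations. We prove convergence of the full series only under the conditions of Theorem 2.
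- Our results concern the series of a given finite data set. They do not describe the series obtained by first taking $M\to\infty$ in each coefficient.
- Secs. 4 and 5 use the Gaussian form of the likelihood, the predictors and the noise. Whether the equivalence holds for non-Gaussian predictors is left open.

## Appendix A. Proof of (4.4)

The factor in sec. 4.3 is

$$J_{\boldsymbol e}=\mathbb E\Big[(\boldsymbol e_0\cdot\boldsymbol g_1)(\boldsymbol e\cdot\boldsymbol g_2)(r_1r_2-r_1'r_2')\,e^{-\beta(r_1^2+r_1'^2+r_2^2+r_2'^2)/2}\Big].$$

Let $\boldsymbol\Sigma=(\boldsymbol 1+\beta\boldsymbol w\boldsymbol w^\top+\beta\boldsymbol w'\boldsymbol w'^\top)^{-1}$. Then $\mathbb E[\boldsymbol g_1r_1e^{-\beta(r_1^2+r_1'^2)/2}]=(\det\boldsymbol\Sigma)^{1/2}\boldsymbol\Sigma\boldsymbol w$. With $\boldsymbol s=\boldsymbol w+\boldsymbol w'$ and $\boldsymbol d=\boldsymbol w-\boldsymbol w'$, it follows that

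$$J_{\boldsymbol e}=\tfrac12\det\boldsymbol\Sigma\,\big[(\boldsymbol e_0\cdot\boldsymbol\Sigma\boldsymbol s)(\boldsymbol e\cdot\boldsymbol\Sigma\boldsymbol d)+(\boldsymbol e_0\cdot\boldsymbol\Sigma\boldsymbol d)(\boldsymbol e\cdot\boldsymbol\Sigma\boldsymbol s)\big].$$

Put

$$a_s=1+\tfrac\beta2|\boldsymbol s|^2,\qquad a_d=1+\tfrac\beta2|\boldsymbol d|^2,\qquad t=\tfrac\beta2\big(|\boldsymbol w|^2-|\boldsymbol w'|^2\big),\qquad \Gamma=a_sa_d-t^2 .$$

Then $\det\boldsymbol\Sigma=1/\Gamma$, $\boldsymbol\Sigma\boldsymbol s=(a_d\boldsymbol s-t\boldsymbol d)/\Gamma$ and $\boldsymbol\Sigma\boldsymbol d=(a_s\boldsymbol d-t\boldsymbol s)/\Gamma$. Since $\boldsymbol e_0\cdot\boldsymbol s=2\sigma$ and $\boldsymbol e_0\cdot\boldsymbol d=0$,

$$J_{\boldsymbol e}=\frac\sigma{\Gamma^3}\,\boldsymbol e\cdot\big[(a_sa_d+t^2)\boldsymbol d-2ta_d\boldsymbol s\big],\qquad J_{\boldsymbol e_0}=-\frac{4\sigma^2a_d}{\Gamma^3}\,t .$$

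The numbers $a_s,a_d,\Gamma$ lie in $[1,C]$, and $|\boldsymbol s|\le2b$. Both inequalities in (4.4) follow.

## Appendix B. Estimates for finite alphabets

**B1.** The Gibbs variational formula gives

$$E\le\min_{\boldsymbol x}|\boldsymbol u|^2+\frac{2N\ln|\mathcal A|}{\beta M}.$$

It remains to find a configuration with $|\boldsymbol u|^2\le\sigma^2-c_0$.

For each $i$, choose $d_i\ne0$ with $x_i^{(0)}+d_i\in\mathcal A$. Then $d_-\le|d_i|\le d_+$ for positive constants $d_\pm$. Let $\boldsymbol F_i$ be the $i$-th column of $\boldsymbol F$. Given $\boldsymbol\varepsilon$, the variables $z_i=\boldsymbol\varepsilon\cdot\boldsymbol F_i/|\boldsymbol\varepsilon|$ are independent standard Gaussians. They are independent of the components of the columns orthogonal to $\boldsymbol\varepsilon$.

Change the $i$-th coefficient by $d_i$ whenever $z_i\,\mathrm{sgn}\,d_i>s$. Split the resulting residual into its parts parallel and orthogonal to $\boldsymbol\varepsilon$. With $\varphi$ the standard Gaussian density, the law of large numbers and the bound $\mathbb P(z_i>s)\le\varphi(s)/s$ give

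$$|\boldsymbol u|^2\le\sigma^2-\frac{2\sigma d_-}{\sqrt\alpha}\varphi(s)+\frac{d_+^2}\alpha\varphi(s)^2+\frac{d_+^2}s\varphi(s)+o_{\mathbb P}(1).$$

For a large fixed $s$, the negative term dominates.

**B2 and B3.** For a fixed nonzero difference $\boldsymbol x^1-\boldsymbol x^2$, the ratio $|\boldsymbol u^1-\boldsymbol u^2|^2/|\boldsymbol w^1-\boldsymbol w^2|^2$ has the law of $\chi_M^2/M$. For $0<k<1$, it is below $k$ with probability at most $e^{-M(k-1-\ln k)/2}$.

There are at most $|\mathcal A|^{2N}$ differences, so a union bound gives **B2** for small $k_0$. A difference with $|\boldsymbol w^1-\boldsymbol w^2|^2\le s$ has at most $CsN$ nonzero entries. The number of such differences is at most $e^{N\omega(s)}$, where $\omega(s)\to0$ as $s\downarrow0$. The same union bound gives **B3**.
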